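# Sharp Quasi-Geodesic Bounds for a Generalized Wasserstein Embedding of Time Series with Few Sign Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

The signed cumulative distribution transform embeds time series isometrically in a Hilbert space, but Li, Rubaiyat and Rohde showed that its image is not geodesic. We determine how far from geodesic it is when oscillation is limited. Two signals with at most $k$ sign changes can be joined, in arbitrarily small steps, through signals with at most $5k$ sign changes, and the infimal length is at most $\sqrt2$ times their distance. No finite budget of sign changes lowers this constant, even for $k=1$. We also find, up to absolute constants, the cost of a smaller budget and the budget needed to approach the distance at a given resolution.

## 1. Introduction

Optimal transport compares two signals by the cost of moving one onto the other. On the line, the cumulative distribution transform (CDT) turns the Wasserstein-2 distance between probability densities into an $L^2$ distance (Park et al., 2018). The signed cumulative distribution transform (SCDT) applies the CDT separately to the positive and negative parts of a signal. This gives a generalized Wasserstein metric $D_S$ (Aldroubi et al., 2022).

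Li et al. (2022) proved that a $D_S$-geodesic joins a signal to each of its mass-preserving time warps, and that some pairs of signals have no geodesic (their Theorems 2.1 and 2.5). They assess a sampled path $p_0,\dots,p_n$ by the ratio of $\sum_iD_S(p_{i-1},p_i)$ to $D_S(p_0,p_n)$, and they suggest path length as a classification metric. Their results do not say how small this ratio can be made.

We answer that question for intermediate signals with a limited number of sign changes, as in any model built from boundedly many samples or spline pieces. Let $\sigma(k,K)$ be the best ratio that can be guaranteed for arbitrarily fine steps, when the endpoints have at most $k$ sign changes and the intermediate signals have at most $K$.

| Budget | Result |
|---|---|
| $K\le k+1$, with $k\ge2$ | $\sigma(k,K)=\infty$ |
| $k+8\le K\le5k$ | $\sqrt{k/(K-k)}\le\sigma(k,K)\le10\sqrt{k/(K-k)}$ |
| $K\ge5k$ | $\sigma(k,K)=\sqrt2$ |

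Thus the ratio does not tend to $1$ as $K\to\infty$. The extremal example is a truncated derivative of the Lorentzian $1/(1+t^2)$, compared with its negative. If the endpoints are supported in an interval of length at most $kR$ times their distance, the optimal ratio for $K\ge 5k$ becomes $1+\Theta(\min\{1,k\log R/K\}^2)$.

Later work extends the SCDT to images (Gong et al., 2023), discrete data (Antil, Rohde and Saxena, 2026) and noisy shift recovery (Antil, Khatri and Saxena, 2026). Han et al. (2023) obtain geodesics between signed signals by using a different metric. We know of no earlier bound on $\sigma(k,K)$. Two lines of work are close in spirit. Sagiv and Steinerberger (2019) and Du and Sagiv (2021) relate the sign changes of a single function to the transport cost between its two parts. Kerner et al. (2017) compare inner and outer metrics on unions of subspaces, where $\sqrt2$ is the cost of a right angle. Our proofs also borrow the cycle lemma (Dvoretzky and Motzkin, 1947) and standard arguments from quantization theory (Graf and Luschgy, 2000).

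Signals are compactly supported functions in $L^1(\mathbb R)$. We write $\|\cdot\|$ for $L^2$ norms and $\|\cdot\|_1$ for the $L^1$ norm. The letters $c,C$ denote positive absolute constants.

## 2. Sign Changes and the Geometry of the Transform Space

Section 2.1 gives the definitions, and Section 2.2 establishes the constant $\sqrt2$. Sections 2.3 and 2.4 treat small and large budgets.

### 2.1. The SCDT and the Length of Chains

The metric $D_S$ does not depend on the reference density, so we take the uniform one on $(0,1)$. Suppose that both parts $s^\pm$ of a signal $s$ are nonzero, and let $h_s^\pm$ be the quantile function of $s^\pm/\|s^\pm\|_1$. The SCDT of $s$ is $(h_s^+,\|s^+\|_1,h_s^-,\|s^-\|_1)$.

We regard $h_s=(h_s^+,h_s^-)$ as one function on $\Omega=(0,1)\times\{+,-\}$, which has measure $2$. Then
$$D_S(s,\tilde s)^2=\|h_s-h_{\tilde s}\|^2+\Delta^2,\qquad \Delta^2=\sum_\pm\big(\|s^\pm\|_1-\|\tilde s^\pm\|_1\big)^2 .$$
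The first term is the sum of the squared Wasserstein-2 distances between the normalized parts (Santambrogio, 2015, Chapter 2).

A *system of $k$ cuts* is a list $z_1\le\dots\le z_k$, together with alternating signs on the closed intervals $(-\infty,z_1],[z_1,z_2],\dots,[z_k,\infty)$. Let $\Sigma_k$ be the set of signals with $s^\pm\ne0$ that, for some such system, are nonnegative a.e. on the positive intervals and nonpositive a.e. on the negative ones.

A *chain* is a finite sequence $p_0,\dots,p_n$ of signals. Its *length* is the sum of the steps $D_S(p_{i-1},p_i)$, and its *mesh* is the largest step. For $K\ge k\ge1$, define
$$L_K(s,\tilde s)=\lim_{\delta\downarrow0}\ \inf\{\text{length of a chain in }\Sigma_K\text{ from }s\text{ to }\tilde s\text{ with mesh}\le\delta\},$$
$$\sigma(k,K)=\sup_{s\ne\tilde s\in\Sigma_k}\frac{L_K(s,\tilde s)}{D_S(s,\tilde s)}.$$
Every continuous path from $s$ to $\tilde s$ in $\Sigma_K$, or in its completion, has length at least $L_K(s,\tilde s)$. Our lower bounds therefore apply to paths as well. Our upper bounds are statements about chains: the curves used to build them pass through point masses.

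Points of $\Omega$ are called *particles*. A *configuration* is a bounded measurable function $h:\Omega\to\mathbb R$, not necessarily monotone. It is *$K$-separated* if, for some system of at most $K$ cuts, almost every particle lies in an interval of its own sign. In particular, $h_s$ is $K$-separated for $s\in\Sigma_K$. Two observations are used repeatedly.

**(A)** If all particles respect a system of $k$ cuts, except those located at $m$ given points, then the configuration is $(k+2m)$-separated. To see this, insert a double cut at each of these points.

**(B)** If $h$ is $K$-separated, some measurable function $z$ with at most $K$ values lies between $h^+$ and $h^-$ almost everywhere. To see this, let $z(u)$ be the first cut in the closed interval with endpoints $h^+(u)$ and $h^-(u)$.

The following lemma is proved in Appendix A.1.

**Lemma 2.1.** *Let $s,\tilde s\in\Sigma_K$. If a curve of length $\ell$ in $L^2(\Omega)$ joins $h_s$ to $h_{\tilde s}$ through $K$-separated configurations, then $L_K(s,\tilde s)^2\le\ell^2+\Delta^2$.*

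Below we write $x=h_s$, $y=h_{\tilde s}$ and $D=D_S(s,\tilde s)$. The cuts, intervals and signs of $s$ are called *initial*, and those of $\tilde s$ are called *final*. The squared length of a curve $H_\alpha$, $\alpha\in[0,1]$, is at most its *energy* $\int_0^1\|\dot H_\alpha\|^2d\alpha$.

### 2.2. Quasi-Geodesic Properties

**Theorem 2.2.** *For all $s,\tilde s\in\Sigma_k$, we have $L_{5k}(s,\tilde s)\le\sqrt2\,D_S(s,\tilde s)$.*

*Proof.* A *piece* is a set of positive measure of the form $\{x\in J,\ y\in\tilde J\}$, where $J$ is an initial interval and $\tilde J$ is a final one. Up to null sets, the pieces partition $\Omega$ and each has a single sign. Suppose that a sign has $n$ initial and $\tilde n$ final intervals. Since $x$ and $y$ are monotone on that copy of $(0,1)$, it contains at most $n+\tilde n-1$ pieces. Hence there are at most $2k$ pieces in total.

*Resting pieces.* Suppose that $J\cap\tilde J\ne\emptyset$. For each particle, let $m$ be the point of $J\cap\tilde J$ nearest to $x$. It lies between $x$ and $y$. Move the particle linearly to $m$ during $[0,\frac12]$, and then to $y$ during $[\frac12,1]$. Its energy is
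$$2(m-x)^2+2(y-m)^2\le2(y-x)^2 .$$

*Travelling pieces.* Suppose that $J\cap\tilde J=\emptyset$. By symmetry, assume $b=\max J<b'=\min\tilde J$. Write
$$y-x=A+G+B,\qquad A=b-x,\quad G=b'-b,\quad B=y-b' .$$
All three terms are nonnegative. On the piece, $A$ is nonincreasing, $G$ is constant and $B$ is nondecreasing. Split the piece into its *late part* $\{A\ge B\}$ and its *early part* $\{A<B\}$.

The late part $E$ contracts linearly to $b$ during $[0,\frac12]$. During $[\frac12,1]$ it follows the polygon $b\to b'\to y$ at constant speed in $L^2(E)$. With all norms taken over $E$, its energy is
$$2\|A\|^2+2(\|G\|+\|B\|)^2. \tag{1}$$
For $u,u'\in E$ and $u''=\max(u,u')$, monotonicity gives
$$A(u)\ge A(u'')\ge B(u'')\ge B(u').$$
Therefore $\|G\|\|B\|\le G\,|E|\sup_EB\le\langle A,G\rangle$, and (1) is at most $2\|A+G+B\|^2$.

The early part follows $x\to b\to b'$ at constant speed during $[0,\frac12]$. It expands linearly to $y$ during $[\frac12,1]$. The same estimate holds with $A$ and $B$ exchanged, using $u''=\min(u,u')$.

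The total energy is thus at most $2\|y-x\|^2$. During $[0,\frac12]$, every particle lies in its initial interval, except for the early parts in transit. Each of these occupies a single point. By (A), the configuration is $(k+2\cdot2k)$-separated. During $[\frac12,1]$ the same holds with the final intervals and the late parts. Lemma 2.1 completes the proof. ∎

We next show that no budget improves the constant. For $R\ge e$, let
$$s_R(t)=\frac{t}{(1+t^2)^2}\,\mathbb 1_{[-R,R]}(t)\in\Sigma_1 .$$
Put $\kappa=R^2/(1+R^2)$. Then $h_{s_R}=(f,\check f)$ and $h_{-s_R}=(\check f,f)$, where
$$f(u)=\sqrt{\frac{\kappa u}{1-\kappa u}},\qquad\check f(u)=-f(1-u),\qquad\|f\|^2=\frac{\log(1+R^2)}{\kappa}-1. \tag{2}$$

**Theorem 2.3.** *For all $K\ge1$ and $R\ge e$,*
$$L_K(s_R,-s_R)\ge\Big(\sqrt2-C\,(K/\log R)^{1/6}\Big)D_S(s_R,-s_R).$$

The tails of $s_R$ carry comparable transport cost on about $\log R$ dyadic scales. The proof shows that, on most scales, one sign must withdraw before the other arrives. This forces a right-angle detour.

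*Proof.* We may assume $K\le\log R$. Let $F=\max(|f|,|\check f|)$ and $\Lambda=\|F\|$. By (2), $\Lambda^2\ge\log R\ge K$. Since $f(u)\le\sqrt{u/(1-u)}$,
$$\min(|f|,|\check f|)\le1,\qquad F(u)\le\min(u,1-u)^{-1/2}.$$
In particular, $\|h_{s_R}\|\le\Lambda+1$ and $D=\sqrt2\|f-\check f\|\le\sqrt2(\Lambda+1)$.

Take a chain in $\Sigma_K$ from $s_R$ to $-s_R$, with mesh at most $1$ and length $L$. It suffices to treat $L\le3\Lambda$, in which case all its configurations have norm at most $5\Lambda$. Join them by segments in $L^2(\Omega)$, and let $H_\alpha$, $\alpha\in[0,1]$, traverse this polygon at constant speed. Set
$$v(u)^2=\int_0^1\big(\dot H^+_\alpha(u)^2+\dot H^-_\alpha(u)^2\big)\,d\alpha,\qquad m_\alpha=\min(|H_\alpha^+|,|H_\alpha^-|).$$
Then $\|v\|\le L$. Each $H_\alpha$ is within distance $1$ of a vertex of the polygon. Lemma A.1, applied at that vertex, gives
$$\langle m_\alpha,F\rangle\le35\sqrt K\Lambda+\Lambda\le36\sqrt K\Lambda. \tag{3}$$

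Fix $u$. The planar curve $(|H^+_\alpha(u)|,|H^-_\alpha(u)|)$ has length at most $v(u)$. Its endpoints are mirror images in the diagonal, so it meets the diagonal at some time $\tau$. Each endpoint has a coordinate equal to $F(u)$. Hence
$$2F(u)\le v(u)+2m_\tau(u).$$
Let $\theta\in(0,1]$. For $|\alpha-\tau|\le\theta$, Cauchy–Schwarz gives $m_\tau(u)\le m_\alpha(u)+\sqrt\theta\,v(u)$. Averaging over a subinterval of $[0,1]$ of length $\theta$ containing $\tau$, we obtain
$$2F\le(1+2\sqrt\theta)\,v+\frac2\theta\int_0^1m_\alpha\,d\alpha .$$
Take the inner product with $F$, use (3), and divide by $\Lambda$:
$$2\Lambda\le(1+2\sqrt\theta)L+72\sqrt K/\theta .$$
The choice $\theta=(K/\Lambda^2)^{1/3}$ yields
$$L\ge2\Lambda\,\frac{1-36\sqrt\theta}{1+2\sqrt\theta}.$$
The claim follows because $D\le\sqrt2(\Lambda+1)$ and $1/\Lambda\le\sqrt\theta\le(K/\log R)^{1/6}$. ∎

Letting $R\to\infty$ and using Theorem 2.2 gives the exact constant.

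**Corollary 2.4.** *For all $K\ge k\ge1$ we have $\sigma(k,K)\ge\sqrt2$, with equality whenever $K\ge5k$.*

*Remark 2.5.* Allowing chains to pass through signals of one sign, or through zero, does not help. Multiplying $\pm s_R$ by a large constant preserves their distance and places all such signals arbitrarily far away.

### 2.3. Small Budgets

**Theorem 2.6.** *Let $K\ge k\ge2$ and $j=\lfloor(K-k)/2\rfloor$. Then $\sigma(k,K)\ge\sqrt{(k-1)/j}$, where the right side is $\infty$ for $j=0$.*

*Proof.* Let $s$ be constant with sign $(-1)^i$ on each lobe $[i,i+1]$, $0\le i\le k$. Give lobes of the same sign equal heights, chosen so that $\|s^\pm\|_1=1$. To obtain $\tilde s$, transfer a small mass $\varepsilon$ from the first to the last lobe of each sign, keeping the signal constant on each lobe.

For $1\le i\le k-1$, let $E_i\subset\Omega$ be the last $\varepsilon$ of the mass of lobe $i-1$ of $s$. These particles must cross lobe $i$, since $x\le i$ and $y\ge i+1$ on $E_i$. Moreover, $y-x=1+O_k(\varepsilon)$ on each $E_i$, and $y-x=O_k(\varepsilon)$ elsewhere. Thus
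$$D^2=(k-1)\varepsilon+O_k(\varepsilon^2).$$

Fix $\theta\in(0,\frac14)$. Choose a smooth $\phi$ such that $0\le\phi'\le1$, $\phi'$ is supported in $(\theta,1-\theta)$, and $\int\phi'\ge1-3\theta$. Define
$$\Phi(h)=\sum_{i=1}^{k-1}\int_{E_i}\phi(h-i).$$
Then $\Phi(y)-\Phi(x)\ge(1-3\theta)(k-1)\varepsilon$.

Wasserstein convergence implies weak convergence. Hence there is $\eta=\eta(k,\theta)>0$ such that every $p\in\Sigma_K$ with $D_S(p,s)<\eta$ has mass of sign $(-1)^i$ in both $(i,i+\theta)$ and $(i+1-\theta,i+1)$, for all $0\le i\le k$.

Suppose that such a $p$ has mass of the opposite sign in $(i+\theta,i+1-\theta)$ for $m$ values of $i$. Then it has at least $k+2m$ sign changes, so $m\le j$. Therefore the gradient
$$\nabla\Phi(h_p)=\sum_i\mathbb 1_{E_i}\,\phi'(h_p-i)$$
has norm at most $\sqrt{j\varepsilon}$.

Apply Taylor's formula along a chain of mesh $\delta$ and length $L<\eta$. It gives
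$$(1-3\theta)(k-1)\varepsilon\le\big(\sqrt{j\varepsilon}+\delta\|\phi''\|_\infty\big)L .$$
Letting $\delta\to0$, we find
$$L_K(s,\tilde s)\ge\min\big\{\eta,\ (1-3\theta)(k-1)\sqrt{\varepsilon/j}\big\}.$$
Divide by $D$, let $\varepsilon\to0$, and then let $\theta\to0$. ∎

**Theorem 2.7.** *For all integers $k,j\ge1$, we have $\sigma(k,k+2j+6)\le\sqrt{4+8k/j}$.*

*Proof.* We construct a polygon with at most $4+8k/j$ edges, along which every particle moves monotonically. The squared edge lengths then sum to at most $\|y-x\|^2$. Cauchy–Schwarz and Lemma 2.1 give the bound.

Use the pieces from Theorem 2.2. The first edge moves each resting particle to its point $m\in J\cap\tilde J$. It also contracts each travelling piece to an atom at its departure point $b\in J$. The last edge expands from the points $m$ and the arrival points $b'\in\tilde J$ to $y$. Both edges are $k$-separated. It remains to move at most $2k$ atoms from departure to arrival.

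*The sweep.* List all initial cuts, final cuts, departure points and arrival points, with repetitions, as $w_1\le\dots\le w_n$. Here $n\le6k$. Give weight $+1$ to final cuts, $-1$ to initial cuts, and $0$ to the other entries. The total weight is zero. Let $i_0$ be the index following a maximal partial sum. Then all cyclic partial sums starting at $i_0$ are nonpositive.

At stage $r\in\{0,\dots,n-1\}$, call the indices $i_0,\dots,i_0+r-1$, taken modulo $n$, *processed*. Call $i_0-1$ and $i_0+r$ the *boundary indices*.

To position an atom at stage $r$, walk along the list, without wrapping around, from its departure index towards its arrival index. Stop at the first index that is unprocessed or is the arrival index. This position moves monotonically with $r$. It is always the atom's unprocessed departure index, its processed arrival index, or a boundary index.

*Each stage is $(k+4)$-separated.* The points with boundary indices divide the line into at most three open intervals. In each of them, the listed entries are all processed or all unprocessed. Use the final cuts and signs in intervals of the first kind, and the initial ones in the others. By the choice of $i_0$, this uses at most $k$ cuts.

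At each boundary point add one or two cuts, as alternation requires. Both signs are then allowed there. Every atom respects the resulting system. So does every resting particle, because it respects both original systems.

*Joining the stages.* Join stage $r$ linearly to a stage $r'\le\min(r+j,n-1)$. At most $j$ atoms have a departure or arrival index that is newly processed.

Consider any other atom that moves. At stage $r$ it sits at a boundary index that is about to be processed. This must be $i_0+r$, since $i_0-1$ is never processed. The atom came from the left, because $i_0+r+1$ is unprocessed at stage $r$. It therefore passes all newly processed indices and stops at $i_0+r'$.

All these other atoms thus travel together, and the moving particles occupy at most $j+1$ points at any time. By (A), the edge is $(k+2j+6)$-separated.

We reach stage $n-1$ in at most $\lceil6k/j\rceil$ edges. Every atom is then at its arrival point or at $w_{i_0-1}$. Move the remaining atoms to their arrival points, $j$ at a time. This takes at most $\lceil2k/j\rceil$ edges, which are $(k+2j+2)$-separated by (A) applied to the final cuts. The total number of edges is at most $4+8k/j$. ∎

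**Corollary 2.8.** *If $k+8\le K\le5k$, then*
$$\sqrt{\frac{k}{K-k}}\le\sigma(k,K)\le10\sqrt{\frac{k}{K-k}} .$$

*Proof.* Here $k\ge2$, so the lower bound follows from Theorem 2.6 and $2(k-1)\ge k$. In Theorem 2.7, take $j=\lfloor(K-k-6)/2\rfloor\ge(K-k)/9$. Then $\sigma^2\le4+72k/(K-k)\le88k/(K-k)$. ∎

*Remark 2.9.* Theorem 2.6 gives $\sigma(k,K)>\sqrt2$ for $K<2k-1$. The budget $5k$ in Theorem 2.2 is therefore optimal up to a constant factor.

### 2.4. Large Budgets at Finite Resolution

The example $s_R$ uses many scales. We now bound their number. Let $\sigma(k,K;R)$ be the supremum of $L_K/D_S$ over distinct $s,\tilde s\in\Sigma_k$ supported in a common interval of length at most $kR\,D_S(s,\tilde s)$.

**Theorem 2.10.** *There is an absolute constant $R_0$ such that, for $K\ge5k$ and $R\ge R_0$,*
$$c\min\Big\{1,\frac{k\log R}{K}\Big\}^2\le\sigma(k,K;R)-1\le C\min\Big\{1,\frac{k\log R}{K}\Big\}^2 .$$

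*Proof of the upper bound.* We may take all cuts inside the common interval. They divide it into at most $2k+1$ *zones*, whose lengths satisfy $\sum_iT_i\le kRD$.

Fix an integer $N\ge8$, and let $g(\lambda)=D\sinh^2(\lambda/N)$. Cut each zone at its midpoint. Divide each half into *cells* at distances $g(1),g(2),\dots$ from its end of the zone. Zone $i$ has at most $2+N\log(2+2T_i/D)$ cells. By concavity, there are at most $CkN\log R$ cells in total.

Let $I$ be a cell whose center is at distance $A$ from the nearest end of its zone. All of $I$ is within $2A$ of that end. Since $g'=\frac2N\sqrt{g(g+D)}$,
$$|I|\le\frac4N\sqrt{A(A+D)}. \tag{4}$$

Group the particles by their sign and by the cells $I\ni x$ and $I'\ni y$. By monotonicity, there are at most four times as many groups as cells. If $I$ and $I'$ lie in the same zone, move the group linearly from $x$ to $y$.

Otherwise, let $\bar x,\bar y$ be the centers of $I,I'$, and let $A,A'$ be their distances to the nearest zone ends. Put $d=|\bar y-\bar x|$. A zone end lies between the centers, so $A,A'\le d$. With $\tau=A/(2d)$ and $\tau'=A'/(2d)$, set
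$$H_\alpha=(1-\alpha)\bar x+\alpha\bar y+(x-\bar x)\Big(1-\frac\alpha\tau\Big)_++(y-\bar y)\Big(1-\frac{1-\alpha}{\tau'}\Big)_+ .$$
The group stays in its starting zone until time $\tau\le\frac12$. It occupies a single point during $[\tau,1-\tau']$, and afterwards stays in its ending zone. Apply (A) with the initial cuts for $\alpha\le\frac12$ and the final cuts for $\alpha\ge\frac12$. Every $H_\alpha$ is then separated by at most $C_1kN\log R$ cuts, with $C_1$ absolute.

By (4), the excess energy of a particle in such a group is
$$\int_0^1\dot H_\alpha^2\,d\alpha-(y-x)^2=\int_0^1\big(\dot H_\alpha-(y-x)\big)^2d\alpha\le\frac{|I|^2}{2\tau}+\frac{|I'|^2}{2\tau'}\le\frac{32(d+D)^2}{N^2}.$$
Inequality (4) also gives $d\le|y-x|+4(d+D)/N$, so $d+D\le2(|y-x|+D)$. Integrating over $\Omega$ bounds the total energy by $\|y-x\|^2+CD^2/N^2$.

If $K\ge8C_1k\log R$, choose $N=\lfloor K/(C_1k\log R)\rfloor$ and apply Lemma 2.1. For smaller $K$, use Theorem 2.2. ∎

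*Proof of the lower bound.* Let $r=\lceil k/2\rceil$, and take
$$s=\sum_{i=1}^rs_R(\cdot-2Ri),\qquad\tilde s=-s .$$
Both signals lie in $\Sigma_k$, and $D=\sqrt2\|f-\check f\|$. For large $R$, formula (2) gives $4\le D^2\le C\log R$. The support has length $2rR\le kRD$, as required.

The midpoint of $x$ and $y$ is $(m,m)$, where $m=(h_s^++h_s^-)/2$. Any chain in $\Sigma_K$ of mesh $\delta$ from $s$ to $\tilde s$ has a vertex whose configuration $h$ satisfies $\big|\|h-x\|-\|h-y\|\big|\le\delta$. By the parallelogram law and (B), the length $L$ of the chain satisfies
$$L^2+\delta^2\ge D^2+4\|h-(m,m)\|^2\ge D^2+4\|z-m\|^2, \tag{5}$$
where $z$ takes at most $K$ values. Rounding the monotone function $m$ to the nearest of these values can only decrease the last term. We may thus assume that the level sets of $z$ are intervals.

On the quantile interval of the $i$-th copy, use the variable $t=f(ru-i+1)$. Then $m-t/2$ is nondecreasing, and
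$$du=\frac{2t\,dt}{r\kappa(1+t^2)^2}\ge\frac{dt}{rt^3}\qquad(t\ge2).$$
In each copy, consider the blocks $t\in[2^l,2^{l+1}]$ for $1\le l<\lfloor\log_2R\rfloor$. There are $M=r(\lfloor\log_2R\rfloor-1)$ blocks in total. The level sets of $z$ divide them into at most $M+K$ intervals.

Take one such interval, of $t$-length $\lambda2^l$. On it, $|m-z|\ge|t-t_*|/2$ for some $t_*$. Its contribution to $\|z-m\|^2$ is therefore at least
$$\frac{2^{-3(l+1)}}{r}\cdot\frac14\cdot\frac{(\lambda2^l)^3}{12}=\frac{\lambda^3}{384r}.$$
The numbers $\lambda$ sum to $M$, so Hölder's inequality gives
$$\|z-m\|^2\ge\frac{M^3}{384r(M+K)^2}\ge cD^2\min\Big\{1,\frac{k\log R}K\Big\}^2 .$$
Insert this in (5) and let $\delta\to0$. ∎

## 3. An Application: Path Length as a Classification Metric

Figure 3 of Li et al. (2022) shows paths obtained by inverting a straight segment in the ambient space. Their length ratios are about $3.5$ and $1.8$. The endpoints have one and two sign changes, respectively. By Theorem 2.2, any ratio above $\sqrt2$ can be beaten by arbitrarily fine chains with at most five and ten sign changes. Part of the observed excess is therefore due to the choice of path.

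If the path-length classifier suggested in their Remark 3.1 is run with shortest chains, we can say exactly which margins protect a decision made with $D_S$.

**Corollary 3.1.** *Let $K\ge5k$ and $s,s',s''\in\Sigma_k$. If $D_S(s,s'')>\sqrt2\,D_S(s,s')$, then $L_K(s,s'')>L_K(s,s')$. For no $K$ can $\sqrt2$ be replaced by a smaller number.*

*Proof.* The first claim follows from $D_S\le L_K\le\sqrt2D_S$. Given $\lambda<\sqrt2$, take $s=s_R$ and $s'=-s_R$, with $R$ so large that $L_K(s,s')>\lambda D_S(s,s')$. Let $s''$ be a translate of $s$ whose distance from $s$ lies strictly between these two numbers. Translation is a geodesic in $\Sigma_1$, so $L_K(s,s'')=D_S(s,s'')<L_K(s,s')$. ∎

The lower bounds also rule out restoring convexity through a transform with a comparable metric.

**Corollary 3.2.** *For $k\ge2$, no bi-Lipschitz map from $(\Sigma_k,D_S)$ into a normed space has an image with convex closure.*

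*Proof.* Suppose that such a map exists. Approximate equally spaced points of a segment by points of the image, and pull them back. This produces arbitrarily fine chains in $\Sigma_k$ with uniformly bounded length ratio. Hence $\sigma(k,k)<\infty$, contradicting Theorem 2.6. ∎

## 4. Conclusion

For signals with $k$ sign changes and any finite budget $K\ge5k$, the SCDT geometry falls short of being geodesic by exactly a factor $\sqrt2$. Smaller budgets cost a factor of order $\sqrt{k/(K-k)}$. At resolution $R$, achieving a ratio $1+\varepsilon$ for small $\varepsilon$ takes on the order of $k\log R/\sqrt\varepsilon$ sign changes.

Two thresholds are not determined exactly. For $k\ge2$, the least budget with a finite ratio lies between $k+2$ and $k+8$. The least budget with ratio $\sqrt2$ lies between $2k-1$ and $5k$.

## A. Appendix

### A.1. From curves of configurations to chains of signals

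*Proof of Lemma 2.1.* Choose configurations $H_0=h_s,H_1,\dots,H_n=h_{\tilde s}$ on the curve with $\|H_i-H_{i-1}\|\le\ell/n$. Let $\mu_i^\pm$ be the law of $H_i^\pm$. The pair $(H_{i-1}^\pm,H_i^\pm)$ is a coupling of consecutive laws, so
$$\sum_\pm W_2(\mu_{i-1}^\pm,\mu_i^\pm)^2\le\ell^2/n^2 .$$

Fix $0<i<n$, and let $[z_l,z_{l+1}]$, $l=0,1,\dots$, be the intervals of a system separating $H_i$, with infinite outer endpoints. Assign each particle to the first interval of its own sign that contains it. If that interval has index $l$, spread the particle uniformly over $[H_i+l\varepsilon,\,H_i+(l+1)\varepsilon]$.

This produces compactly supported probability densities $\rho_i^\pm$ within $W_2$-distance $(K+1)\varepsilon$ of $\mu_i^\pm$. They live alternately on the intervals $[z_l+l\varepsilon,\,z_{l+1}+(l+1)\varepsilon]$, whose interiors are disjoint.

Put $a_i^\pm=(1-\frac in)\|s^\pm\|_1+\frac in\|\tilde s^\pm\|_1$. Then $p_i=a_i^+\rho_i^+-a_i^-\rho_i^-$ belongs to $\Sigma_K$. With $p_0=s$ and $p_n=\tilde s$,
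$$D_S(p_{i-1},p_i)\le\frac{\sqrt{\ell^2+\Delta^2}}n+3(K+1)\varepsilon .$$
Take $\varepsilon=n^{-2}$ and let $n\to\infty$. ∎

### A.2. A correlation estimate

**Lemma A.1.** *Let $F$ be measurable with $0\le F(u)\le\min(u,1-u)^{-1/2}$. If $h$ is $K$-separated and $h^\pm$ are nondecreasing, then*
$$\big\langle\min(|h^+|,|h^-|),F\big\rangle\le7\sqrt K\,\|h\| .$$

*Proof.* Take $z$ from (B), so that $\|z\|\le\|h\|$. Where $h^+(u)$ and $h^-(u)$ have the same sign, their smaller modulus is at most $|z(u)|$.

Suppose instead that they have opposite signs. If $u\ge\frac12$, the function that is negative at $u$ has at least the same modulus throughout $(0,\frac12)$. Its modulus at $u$ is therefore at most $\sqrt2\|h\|$. If $u<\frac12$, the same argument applies to the positive one on $(\frac12,1)$. In all cases,
$$\min(|h^+|,|h^-|)\le|z|+\sqrt2\|h\| .$$

The bound on $F$ gives $\int_EF\le\sqrt{8|E|}$ for every measurable $E\subseteq(0,1)$. Summing over the at most $K$ level sets of $z$ and using Cauchy–Schwarz, we get $\langle|z|,F\rangle\le\sqrt{8K}\|z\|$. Also $\int_0^1F\le\sqrt8$. The inner product is thus at most $(\sqrt{8K}+4)\|h\|\le7\sqrt K\|h\|$. ∎
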